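# Confidence Regions for the Change-Set of a Hilbert Space Valued Random Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem of locating an epidemic change in a Hilbert space valued random field on $\{1,\dots,n\}^d$ is studied. A confidence region for the rectangular change-set is constructed from the CUSUM statistic and a conditional version of the dependent wild bootstrap. For $d\ge2$ and $\rho$-mixing observations, with no mixing rate, its coverage is shown to be asymptotically exact, uniformly in the size and direction of the change. The moment needed for this has order $2+2/(2d-3)$, which is four for planar fields. This order is sharp, even for independent errors. The region shrinks at the optimal rate and reduces to the true change-set when the change is large enough. For time series, the last property fails.

*Keywords:* change-set estimation, confidence regions, dependent wild bootstrap, random fields, uniform validity

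*MSC:* 62G15, 62G09, 62M40, 60G60

## 1. Introduction

### 1.1. Locating a change in a random field

This paper is concerned with the location of an epidemic change. The observations $X_j$, $j\in\{1,\dots,n\}^d$, take values in a separable Hilbert space $H$. Their mean is $\mu+\delta$ on an unknown rectangle $C$ and $\mu$ elsewhere. Replacing vector-valued data by their indicator functions turns a change in distribution into a problem of this form. Bucchia and Wendler [12] test the hypothesis $\delta=0$ with a CUSUM statistic and the dependent wild bootstrap. An estimator of $C$ enters their procedure only to center the data. We ask whether the same statistic and the same multipliers can also tell *where* the change is, at a prescribed confidence level and with no knowledge of $\delta$.

The difficulty is that the problem changes its nature with $\delta$. A very small change cannot be located consistently. A moderate one leaves each face of $C$ uncertain by many lattice layers, a larger one by a few layers, and a still larger one determines $C$ exactly. In infinite dimensions the direction matters too, because the noise has arbitrarily small variance in some directions.

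For random fields, point estimators of $C$ were studied by Bucchia and Heuser [11] and by Bonnerjee, Karmakar and Michailidis [7]. The latter treat real-valued fields and allow small and multiple patches. Their bound on the number of misclassified sites approaches $\delta^{-2}$, up to logarithms, as the number of moments grows.

Confidence statements are mainly available for sequences. Hušková and Kirch [16] bootstrap the change-point estimator of a time series, and Aue, Rice and Sönmez [3] treat functional data. Both require a change that can be located consistently. Elliott and Müller [14] cover very small changes in finite-dimensional regression, and Hore and Ramdas [15] obtain finite-sample coverage under exchangeability. Closest to our setting are panels with a common change-point, since a layer of a field resembles a cross-section of a panel. There, Bai [4] found Gaussian limits, and Bhattacharjee, Banerjee and Michailidis [6] constructed intervals that adapt to the size of the change, for linear processes with diverging signal-to-noise ratio. We know of no earlier confidence region for the change-set of a dependent field that is valid uniformly in $\delta$, even for $H=\mathbb R$.

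Our first aim is to construct such a region and to bound its size. Our second aim is to find the exact moment condition for uniformity over all $\delta\in H$. The method is described in Section 1.2 and the notation in Section 1.3. Section 2 contains the results, Section 3 examples and Section 4 the proofs.

### 1.2. A conditional dependent wild bootstrap

Worsley [22] and Siegmund [19] obtained confidence sets in parametric models by testing each candidate change-point conditionally on the segment means. Dümbgen [13] inverted bootstrap tests for independent data, and Andrews and Mikusheva [1] used a related conditioning in Gaussian limit problems. We combine these ideas with Shao's dependent wild bootstrap [18], in the form given in [12].

Let $\bar X$ be the sample mean. The statistic of [12] is
$$T_n=\max_B\|Z(B)\|,\qquad Z(B)=n^{-d/2}\sum_{j\in B}(X_j-\bar X),$$
where $B$ runs over all blocks. Let $\hat C_n$ be a maximizer. For a candidate block $A$, let $\Pi_AX$ be the residuals obtained by subtracting the averages over $A$ and over $A^c$ on the respective sets. Given independent multiplier fields $V_1,\dots,V_K$, define
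$$X^{A,k}=(X-\Pi_AX)+\Pi_A(V_k\,\Pi_AX).\tag{1}$$
The outer $\Pi_A$ does the conditioning: every bootstrap sample has exactly the observed averages over $A$ and $A^c$. Let $T_{n,k}(A)$ be the statistic $T_n$ computed from $X^{A,k}$. We put $V_0\equiv1$, so that $T_{n,0}(A)=T_n$.

Fix $\alpha\in(0,1)$ such that $\alpha(K+1)$ is an integer. With the class $\mathcal C_n$ of candidates defined below, the confidence region is
$$\mathcal R_n=\big\{A\in\mathcal C_n:\ \#\{0\le k\le K:T_{n,k}(A)\ge T_n\}>\alpha(K+1)\big\}.$$
It contains $\hat C_n$ whenever $\hat C_n\in\mathcal C_n$. Ties have positive probability, so we also consider a randomized version $\mathcal R_n^\circ\subseteq\mathcal R_n$. It is defined by comparing the pairs $(T_{n,k}(A),\nu_k)$ lexicographically, where $\nu_0,\dots,\nu_K$ are additional independent uniform variables.

### 1.3. Notations

Let $\Lambda=\{1,\dots,n\}^d$ and $N=n^d$. For $f:\Lambda\to\mathbb R$ and a field $\zeta$, write
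$$\lambda(f)=N^{-1}\sum_jf(j),\qquad \zeta[f]=N^{-1/2}\sum_jf(j)\zeta_j.$$
For sets, let $\lambda(A)=\lambda(1_A)$, $\Delta(A,B)=\lambda(A\triangle B)$ and $\phi_A=1_A-\lambda(A)$. Thus $Z(B)=X[\phi_B]$.

A block is a possibly empty set $\Lambda\cap\prod_l(k_l,m_l]$ with integer endpoints $k_l,m_l$. Fix $\varepsilon\in(0,1/2)$, and let $\mathcal C_n$ consist of the blocks $A$ such that $\Delta(A^c,B)\ge\varepsilon$ for every block $B$. This implies $\varepsilon\le\lambda(A)\le1-\varepsilon$. It also prevents $A^c$ from being a block, in which case the change-set would not be identifiable.

As in [12], $\rho_{\mathbb R}(r)$ is the supremum of the maximal correlation between $(X_i)_{i\in S}$ and $(X_j)_{j\in S'}$, taken over all $S,S'$ whose projections on some coordinate axis have distance at least $r$. The projections may be interlaced.

A multiplier field is a centered Gaussian field $V$, independent of the data, with covariances $\Omega_{ij}=\omega((i-j)/q)$. Here $\omega$ is continuous at zero, $\omega(0)=1$ and $\sum_{\|j\|_\infty\le n}|\omega(j/q)|=O(q^d)$. Throughout, the bandwidth satisfies $q\to\infty$ and $q=o(n)$.

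Finally, $Y_j=X_j-\mathrm EX_j$, and $c$ denotes positive constants that do not depend on $n$.

## 2. Main results

### 2.1. Coverage and size of the confidence region

The whole distribution of the field may depend on $n$, including $C$, $\mu$ and $\delta$. We use the following assumptions.

**(A1)** $C\in\mathcal C_n$. The $X_j$ have one marginal distribution on $C$, with mean $\mu+\delta$, and one on $C^c$, with mean $\mu$. Within each of these sets, the cross-covariance operator of $X_i$ and $X_j$ depends only on $i-j$.

**(A2)** $\rho(r):=\sup_n\rho_{\mathbb R}(r)\to0$ as $r\to\infty$.

**(A3)** The family of all $Y_j$, over all $n$, is tight, and the $\|Y_j\|^2$ are uniformly integrable.

**(A4)** The sum $\Gamma$ of the two marginal covariance operators satisfies $\operatorname{tr}\Gamma\ge\varepsilon$. For all $v\in H$ and all blocks $B$ with sides at least $1/\varepsilon$,
$$\operatorname{var}\sum_{j\in B}\langle Y_j,v\rangle\ge\varepsilon\sum_{j\in B}\operatorname{var}\langle Y_j,v\rangle.$$

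No model is imposed on the dependence across the boundary of $C$. If $\rho(1)<1$, the last inequality holds with the constant $\{(1-\rho(1))/(1+\rho(1))\}^d$; see [9, Chapter 28].

**Theorem 1.** *Let $d\ge2$, assume (A1)–(A4), and put*
$$p_d=2+\frac2{2d-3}.$$
*Suppose that one of the following holds:*

*(a) the variables $\|Y_j\|^{p_d}$ are uniformly integrable;*

*(b) $\langle\Gamma\delta,\delta\rangle\ge\varepsilon\|\delta\|^2$ for all $n$.*

*Then $\Pr(C\in\mathcal R_n^\circ)\to1-\alpha$. In particular, $\liminf_n\Pr(C\in\mathcal R_n)\ge1-\alpha$.*

**Remark 1.** Under (a), the sequence $\delta$ is arbitrary, so the convergence is uniform. For instance, let $X_j=\mu+\delta1_C(j)+Y_j$ for a fixed centered, strictly stationary field $Y$ satisfying (A2), (A4) and $\mathrm E\|Y_j\|^{p_d}<\infty$. Then
$$\sup_{\mu,\delta\in H}\ \max_{C\in\mathcal C_n}\big|\Pr(C\in\mathcal R_n^\circ)-(1-\alpha)\big|\to0.$$

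The size of the region is governed by
$$r_n=\frac{1+N\langle\Gamma\delta,\delta\rangle}{N^2\|\delta\|^4}.$$

**Theorem 2.** *Let $d\ge2$ and $\delta\ne0$. Assume (A1), (A2) and $\sup_{n,j}\mathrm E\|Y_j\|^2<\infty$. Then*
$$\max\big\{\Delta(A,C):A\in\mathcal R_n\cup\{\hat C_n\}\big\}=O_P(r_n).$$
*If $nr_n\to0$, then $\Pr(\mathcal R_n=\{C\})\to1$.*

**Remark 2.** In particular, every block in $\mathcal R_n$ misclassifies $O_P(\|\delta\|^{-2})$ sites, with no logarithmic loss and only two moments. For independent standard normal errors, the Kullback–Leibler divergence between the models with change-sets $A$ and $C$ is $N\delta^2\Delta(A,C)/2$. Hence this order cannot be improved in general in the range $1\ll N\delta^2\ll n$. The proof of Theorem 1 also shows that the randomization is asymptotically irrelevant for coverage when $nr_n\to\infty$.

For changes in distribution, no moment condition is needed. Let $w\ge0$ be bounded and integrable on $\mathbb R^s$. Replacing each observation $x$ by $1\{x\le\cdot\}\in L^2(\mathbb R^s,w)$ makes $T_n^2$ the Cramér–von Mises statistic of [12].

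**Corollary 1.** *Let $d\ge2$. Suppose that $\mathbb R^s$-valued observations have distribution function $F_{1,n}$ on $C\in\mathcal C_n$ and $F_{0,n}$ on $C^c$, and that their bivariate distributions are shift invariant within each set. Assume (A2), $\rho(1)<1$ and $\inf_n\int F_{0,n}(1-F_{0,n})w>0$. Then $\Pr(C\in\mathcal R_n^\circ)\to1-\alpha$, whatever the sequence $F_{1,n}$.*

### 2.2. Sharpness

If $p_d$ is replaced by any smaller exponent, even the larger region $\mathcal R_n$ can undercover.

**Theorem 3.** *Let $d\ge2$ and $H=\ell^2$. There is an i.i.d. centered field $Y$ with $\mathrm E\|Y_j\|^p<\infty$ for all $p<p_d$ that has the following property. Along a subsequence of sample sizes, there are $\delta$ and $C$ such that $X=Y+\delta1_C$ satisfies (A1)–(A4) for some $\varepsilon>0$ and, for every $K$ and every choice of multiplier field,*
$$\liminf\Pr(C\notin\mathcal R_n)\ge\exp\big(-c_d\sqrt{\log 2K}\big).$$
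*Here $c_d$ depends only on $d$. For $\alpha=1/(K+1)$ and large $K$, this bound exceeds any given positive power of $\alpha$.*

The assumption $d\ge2$ is used because a face of $C$ is then much larger than the range of dependence of the multipliers. In a time series a face is a single site, and Theorem 2 is false.

**Proposition 1.** *Let $d=1$ and $H=\mathbb R$, let the errors be independent standard normal, and let $n$ be a multiple of four. Put $C=(n/4,3n/4]$ and $A=(n/4,3n/4+h]$ with $1\le h=o(q)$, and let $\varepsilon$ be small. If $\delta\to\infty$ sufficiently fast, then*
$$\liminf\Pr(A\in\mathcal R_n)\ge\Pr\{\mathrm{Bin}(K,\pi_0)\ge\alpha(K+1)\},$$
*where $\pi_0=\Pr\{\mathcal N(0,1)>1\}\approx0.159$.*

## 3. Examples

The simulation study of [12] uses a Gaussian autoregressive field in the plane, with a change in mean or in skewness on one of three rectangles. Its stationary version has a continuous positive spectral density, so that $\rho(1)<1$ and $\rho(r)\to0$; see [9]. These properties pass to pairs of independent copies and to sitewise transformations. The three rectangles lie in $\mathcal C_n$ for small $\varepsilon$ and large $n$. Corollary 1 therefore covers all these models, for any size of the shift.

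Directions that violate (b) arise naturally. If $\delta=F_{1,n}-F_{0,n}$ vanishes outside a set $J$, the Cauchy–Schwarz inequality gives
$$\langle\Gamma\delta,\delta\rangle\le\tfrac12\|\delta\|^2\int_Jw.$$
For example, let the observations take the values $0$ and $1$ on $C^c$ and the values $0$ and $1+t$ on $C$, each with probability $1/2$. Let $t\downarrow0$, and let $w$ be continuous and positive at $1$. Then $\|\delta\|^2\asymp t$ and $r_n=O((Nt)^{-2}+N^{-1})$. Theorem 2 gives exact recovery once $t\gg n^{1/2-d}$. The usual rate $1/(N\|\delta\|^2)$ would require $t\gg n^{1-d}$.

### 3.1. Conclusion

For $d\ge2$, one additional projection turns the bootstrap test of [12] into a confidence region that needs no information about the change. The results are asymptotic and concern a single block occupying a positive fraction of the grid. We have not studied finite-sample performance or fast computation of the region.

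## 4. Proofs

### 4.1. Preliminary results

In this subsection $d\ge2$, (A1) and (A2) hold, and $\mathrm E\|Y_j\|^2$ is bounded. For $r\ge2$ and centered Hilbert space valued functions $\zeta_j$ of $X_j$, Lemma 1 of [12] gives
$$\mathrm E\Big\|\sum_j\zeta_j\Big\|^r\le c_r\Big\{\sum_j\mathrm E\|\zeta_j\|^r+\Big(\sum_j\mathrm E\|\zeta_j\|^2\Big)^{r/2}\Big\}.\tag{2}$$
The constant depends only on $r$, $d$ and the bound $\rho(\cdot)$. We often apply (2) conditionally on the multipliers. We call such a field $\zeta$ *local* if $\sup_{n,j}\mathrm E\|\zeta_j\|^2<\infty$.

The first lemma replaces summability of the covariances. The commutator argument comes from the theory of band-dominated operators; see [20].

**Lemma 1.** *Let $\zeta,\zeta'$ be real local fields, $\Sigma_{ij}=\mathrm E\zeta_i\zeta'_j$, and $\Sigma^L_{ij}=\Sigma_{ij}\prod_l(1-|i_l-j_l|/L)_+$. In operator norm, $\sup_n\|\Sigma\|<\infty$ and $\sup_n\|\Sigma-\Sigma^L\|\to0$ as $L\to\infty$.*

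*Proof.* The first claim is (2) with $r=2$. Let $\psi:\Lambda\to[-1,1]$ depend on one coordinate and have Lipschitz constant $\theta$. We identify functions with diagonal matrices. Let $P_k$ be the indicator of $\{\lfloor m\psi\rfloor=k\}$ and $\psi_m=\sum_{|k|\le m}(k/m)P_k$. Then
$$\psi_m\Sigma-\Sigma\psi_m=\sum_{k,k'}\frac{k-k'}mP_k\Sigma P_{k'}.$$
The terms with $|k-k'|=1$ have a sum of norm at most $2\|\Sigma\|/m$. For $|k-k'|\ge2$, the two sets have projections at distance at least $1/(m\theta)$. Since also $\|\psi-\psi_m\|\le1/m$, we get
$$\|\psi\Sigma-\Sigma\psi\|\le c/m+cm^2\rho(\lfloor1/(m\theta)\rfloor).$$
Hence the commutator tends to zero as $\theta\to0$, uniformly in $n$.

Apply this to $\cos(t_lj_l)$ and $\sin(t_lj_l)$ for each $l$. With $M_t=\operatorname{diag}(e^{\mathrm it\cdot j})$, it follows that $\sup_n\|M_t\Sigma M_t^{-1}-\Sigma\|\to0$ as $t\to0$. Finally, $\Sigma^L$ is the average of $M_t\Sigma M_t^{-1}$ against the product Fejér kernel, which concentrates at zero. ∎

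For an integer $h\ge1$, an *$h$-slab* is one of the $2d$ sets $\{j\in\Lambda:s-h<j_l\le s+h\}$, where $s$ is an endpoint of the $l$th side of $C$. The letter $Q$ denotes cubes of side $q$.

**Lemma 2.** *Let $V$ be a multiplier field.*

*(a) If $\sum_i|x_i|=O(1)$ and $\max_Q\sum_{i\in Q}|x_i|\to0$, then $\sum_{i,j}|x_ix_j\Omega_{ij}|\to0$.*

*(b) Uniformly in $h\ge1$ and in blocks $F$ contained in an $h$-slab, $\lambda(V1_F)=o_P(1)\,h/n$.*

*Proof.* (a) Fix $\eta>0$. We have $|\Omega_{ij}-\Omega_{ij'}|^2\le2-2\omega((j-j')/q)$. So there is $\theta\in(0,1/4)$ such that $|\Omega_{ij}-\Omega_{ij'}|\le\eta/2$ whenever $\|j-j'\|_\infty\le\theta q$.

For fixed $i$, take a maximal subset of $\{j:|\Omega_{ij}|>\eta\}$ with mutual distances greater than $2\theta q$. The balls of radius $\theta q$ around its points are disjoint, and each contributes at least $(\theta q)^d\eta/2$ to $\sum_j|\Omega_{ij}|=O(q^d)$. Thus $\{j:|\Omega_{ij}|>\eta\}$ is covered by a bounded number of cubes $Q$, and the double sum is at most $c\eta+o(1)$.

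(b) Fix a direction $l$ and let
$$m_i=n^{1-d}\max_F\Big|\sum_{j\in F,\,j_l=i}V(j)\Big|,$$
with the maximum over all blocks. Since $(q/n)^{d-1}\to0$, part (a) shows that each normalized sum here tends to zero in $L^2$, uniformly in $F$. Rounding the other sides of $F$ to a grid of mesh $\eta n$ changes it by at most $(c\eta\,n^{1-d}\sum_{j_l=i}V(j)^2)^{1/2}$. Hence $\mathrm Em_i\to0$.

The sequence $m_1,\dots,m_n$ is stationary, and it extends to a two-sided stationary sequence as a Markov chain of order $n-1$. The maximal ergodic theorem, applied in both directions from $s$, gives $\sup_hh^{-1}\sum_{s-h<i\le s+h}m_i=o_P(1)$. ∎

We use the central limit theorem of Bradley and Tone [10] in the following form. Consider centered, square integrable real arrays on blocks with $\sup_n\rho_{\mathbb R}(1)<1$ and $\sup_n\rho_{\mathbb R}(r)\to0$. If the total sums have positive variances and Lindeberg's condition holds, the standardized sums are asymptotically standard normal.

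**Lemma 3.** *For $s$ in a finite set, let $\zeta^s$ be real local fields, $k_s\in\{0,\dots,K\}$ and $f_s:\Lambda\to\mathbb R$. Suppose that $\lambda(f_s^2)=O(1)$, $\max_Q\lambda(f_s^21_Q)\to0$ and*
$$\max_j\mathrm E(\zeta_j^s)^21\{\|f_s\|_\infty|\zeta^s_j|>\eta\sqrt N\}\to0\quad\text{for every }\eta>0.$$
*Then the Lévy distance between the law of $\sum_s\zeta^s[V_{k_s}f_s]$ and $\mathcal N(0,v_n)$ tends to zero, where*
$$v_n=\sum_{s,t:\,k_s=k_t}\operatorname{cov}(\zeta^s[f_s],\zeta^t[f_t]).$$

*Proof.* Condition on the multipliers. The conditional covariance of the terms $s$ and $t$ is
$$N^{-1}\sum_{i,j}f_s(i)V_{k_s}(i)\,\Sigma_{ij}\,V_{k_t}(j)f_t(j).$$
Replacing $\Sigma$ by $\Sigma^L$ costs at most $c\|\Sigma-\Sigma^L\|$ in $L^1$. For fixed $L$, replacing $V_{k_t}(j)$ by $V_{k_t}(i)$ then costs $o(1)$, because $q\to\infty$. What remains is $\sum_ix_iV_{k_s}(i)V_{k_t}(i)$, with $x_i=N^{-1}f_s(i)(\Sigma^Lf_t)(i)$.

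By the Cauchy–Schwarz inequality, the $x_i$ satisfy the conditions of Lemma 2(a). The products $V_{k_s}(i)V_{k_t}(i)$ have mean $1\{k_s=k_t\}$ and covariances bounded by $2|\Omega_{ij}|$. Hence the conditional variance of the whole sum is $v_n+o_P(1)$. In the same way, $\lambda(f_s^2V_{k_s}^2)=\lambda(f_s^2)+o_P(1)$. The conditional Lindeberg sums tend to zero in mean, as one sees by truncating the multipliers at a large constant.

Pass to a subsequence along which these convergences are almost sure and $v_n\to v$, and fix the multipliers. Choose $r$ with $\rho(r)<1$, and let $L>r$. In each direction, delete $r$ consecutive layers out of every $L$. For a suitable shift of this pattern, the deleted sites carry at most a fraction $dr/L$ of the sum of the variances. By (2), their sum has variance $O(1/L)$.

The sums over the remaining cubes form an array with $\rho_{\mathbb R}(1)\le\rho(r)$. Its Lindeberg sums vanish, since each cube has at most $L^d$ sites. By [10], its total is asymptotically normal along any subsequence on which its variance converges, the case of limit zero being trivial. Letting $L\to\infty$ gives the limit $\mathcal N(0,v)$. ∎

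The next proof uses chaining with truncation at each level, as in Bass [5] and Ossiander [17]; see also [2].

**Lemma 4.** *Let $\zeta$ be local, let $S$ be a block with $M$ sites, and let $0\le k\le K$. For every integer $i\ge0$,*
$$\mathrm E\max_F\Big\|M^{-1/2}\sum_{j\in F}V_k(j)\zeta_j\Big\|\le c2^{-i/2}+c2^i\max_j\mathrm E\|\zeta_j\|^21\{\|\zeta_j\|>2^{-i}\sqrt M\},$$
*where $F$ runs over the blocks in $S$ with $\#F\le4^{-i}M$. The constant does not depend on $S$ or $i$.*

*Proof.* Let $\zeta^l_j$ be the centered version of $\zeta_j1\{\|\zeta_j\|\le2^{-l}\sqrt M\}$, and put $J_l(F)=M^{-1/2}\sum_FV_k(j)\zeta_j^l$. Summing norms shows that the second term of the bound covers the replacement of $\zeta$ by $\zeta^i$.

On a side of $S$ of length $s$, use the grid $\lfloor ts4^{-l}\rfloor$, $0\le t\le4^l$. Let $F_l$ arise from $F$ by rounding its endpoints down to these grids. Then $F_l=F$ for large $l$, and $F\triangle F_l$ is covered by at most $2d$ grid layers, each with at most $2\cdot4^{-l}M$ sites. We have
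$$\begin{aligned}J_i(F)=J_i(F_i)&+\sum_{l\ge i}\{J_{l+1}(F_{l+1})-J_{l+1}(F_l)\}\\&+\sum_{l\ge i}\{(J_l-J_{l+1})(F)-(J_l-J_{l+1})(F_l)\}.\end{aligned}$$

Take $r=8d$. The $l$th term of the first sum involves at most $c4^{-l}M$ sites. By (2) and Minkowski's inequality, its $L^r$-norm is at most $c2^{-l}$. The same argument applies to $J_i(F_i)$ with $l=i$.

The $l$th term of the second sum is bounded by at most $2d$ expressions $M^{-1/2}\sum|V_k(j)|\,\|\zeta_j^l-\zeta_j^{l+1}\|$, each summed over a grid layer. Here $\mathrm E\|\zeta_j^l-\zeta_j^{l+1}\|\le c2^l/\sqrt M$. Centering these norms and using (2) again gives $L^r$-norm at most $c2^{-l}$.

At level $l$ there are at most $c4^{2dl}$ such variables. Their maximum therefore has mean at most $c2^{-l}4^{2dl/r}=c2^{-l/2}$. Summing over $l\ge i$ finishes the proof. ∎

We now collect some identities. For $A\in\mathcal C_n$ and a block $B$, put
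$$f_{A,B}=\Pi_A1_B=1_B-1_A+\frac{\lambda(A\setminus B)}{\lambda(A)}1_A-\frac{\lambda(B\setminus A)}{\lambda(A^c)}1_{A^c}.\tag{3}$$
Then $f_{A,B}=\phi_B-\kappa_A(B)\phi_A$, where
$$\kappa_A(B)=\frac{\lambda(B\cap A)}{\lambda(A)}-\frac{\lambda(B\setminus A)}{\lambda(A^c)}.$$
With $\Delta=\Delta(A,B)$, we have $\Delta\le1-\kappa_A(B)\le\Delta/\varepsilon$ and $2\ge1+\kappa_A(B)\ge1-\Delta\ge\varepsilon$. Therefore
$$\varepsilon\Delta(A,B)\le1-\kappa_A(B)^2\le2\Delta(A,B)/\varepsilon.\tag{4}$$

Every block $B$ has endpoints within $2n\Delta(B,C)/\varepsilon$ of those of $C$. This is trivial if $\Delta(B,C)\ge\varepsilon/2$. Otherwise all cross-sections of $B\cap C$ have at least $\varepsilon n^{d-1}/2$ sites, and each layer between two corresponding endpoints contributes that many sites to $B\triangle C$. Two consequences are used repeatedly:

- If $B\ne C$, then $\Delta(B,C)\ge\varepsilon/(2n)$.
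- Moving one endpoint at a time writes $1_B-1_C$ as a signed sum of at most $2d$ block indicators, each supported in an $h$-slab with $h\le2n\Delta(B,C)/\varepsilon$.

**Lemma 5.** *Let $\zeta$ be local and $t=t_n>0$. The following hold uniformly in $A\in\mathcal C_n$ and blocks $B,F$, with $u=\Delta(A,C)+\Delta(B,C)$.*

*(a) For $k\ge1$, $\lambda(V_kf_{A,B}1_F)=o_P(1)\,u$.*

*(b) For $k\ge0$, $\zeta[\Pi_A(V_kf_{A,B})]=\zeta[V_kf_{A,B}]+o_P(1)\,u$, and this vector has norm $O_P(1)\sqrt t\,(1+u/t)^{2/3}$.*

*Proof.* By (3), $f_{A,B}$ equals $(1_B-1_C)-(1_A-1_C)$ plus a combination of $1_A$ and $1_\Lambda$ with coefficients $O(u)$. So (a) follows from Lemma 2(b), where $h=n$ covers arbitrary blocks.

For any field $\zeta$ and any function $g$,
$$\zeta[\Pi_Ag]=\zeta[g]-\sum_{F\in\{A,A^c\}}\frac{\lambda(g1_F)}{\lambda(F)}\zeta[1_F].\tag{5}$$
Lemma 4 with $i=0$ gives $\max_F\|\zeta[V_k1_F]\|=O_P(1)$ for all $k\ge0$. Together with (a), this proves the first claim of (b) for $k\ge1$. For $k=0$ it is trivial.

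Applied to slabs, Lemma 4 gives
$$\mathrm E\max_{\Delta(B,C)\le s}\|\zeta[V_k(1_B-1_C)]\|\le c\sqrt s\qquad(s>0).$$
Take $s=2^lt$, divide by $\sqrt t\,2^{2l/3}$ and sum over $l\ge0$. This gives the required bound for the terms $1_B-1_C$ and $1_A-1_C$. The remaining terms are $O_P(1)u$, and $u\le\sqrt{2u}\le\sqrt{2t}\,(1+u/t)^{2/3}$. ∎

Since $\Pi_A$ is an orthogonal projection, the CUSUM of $X^{A,k}$ at $B$ is $\kappa_A(B)Z(A)+R_k(A,B)$, where
$$R_k(A,B)=X[\Pi_A(V_kf_{A,B})]=Y[\Pi_A(V_kf_{A,B})]+\sqrt N\,\delta\,\lambda(V_kf_{A,C}f_{A,B}).\tag{6}$$
Consequently $T_{n,k}(A)^2-\|Z(A)\|^2=\max_BD_k(A,B)$, with
$$D_k(A,B)=-\{1-\kappa_A(B)^2\}\|Z(A)\|^2+2\kappa_A(B)\langle Z(A),R_k(A,B)\rangle+\|R_k(A,B)\|^2.\tag{7}$$

The scales of the problem are
$$a=\sqrt N\lambda(C)\lambda(C^c)\delta,\qquad b=\max(1,\|a\|),\qquad\sigma^2=1+\langle\Gamma a,a\rangle,\qquad\tau=\sigma^2/b^4.$$
They satisfy $b^{-4}\le\tau\le cb^{-2}$ and $\sigma\sqrt\tau=b^2\tau$. If $\|a\|\ge1$, then $\tau\asymp r_n$. Moreover, $Z(A)=\kappa_C(A)a+Y[\phi_A]$, and the last term is $O_P(1)$ uniformly in $A$. To follow the noise in the direction of the change, we use the local field
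$$\xi_j=\big(\langle a,Y_j\rangle/\sigma,\ Y_j\big)\in\mathbb R\oplus H.$$

**Lemma 6.** *Let $b\to\infty$ and $\eta>0$. If $k\ge1$, or if $k=0$ and $A=C$, then uniformly in $A$ and $B$,*
$$D_k(A,B)\le-\varepsilon\Delta(A,B)\|Z(A)\|^2+\eta b^2u+O_P(b^2\tau).\tag{8}$$
*In particular, for all $k\ge0$,*
$$D_k(C,B)\le-\tfrac\varepsilon2b^2\Delta(B,C)+O_P(b^2\tau),\tag{9}$$
*and the maximizers $B$ of $D_k(C,\cdot)$ satisfy $\Delta(B,C)=O_P(\tau)$.*

*Proof.* Write (6) as $R'+R''$ and put $m=1+u/\tau\le3b^4$. Lemma 5(b), applied to $\xi$ with $t=\tau$, gives
$$|\langle Z(A),R'\rangle|=O_P(1)\,\sigma\sqrt\tau\,m^{2/3}=O_P(1)\,b^2\tau m^{2/3},$$
$$\|R'\|^2=O_P(1)\,\tau m^{4/3}=o_P(1)\,b^2\tau m.$$
If $A=C$, then $R''=0$. If $k\ge1$, then $\|R''\|=o_P(1)\,b\Delta(A,C)$ by Lemma 5(a), because $f_{A,B}$ is a bounded combination of $1_A$, $1_B$ and $1_\Lambda$.

Thus the last two terms of (7) are at most $b^2\tau\{O_P(1)m^{2/3}+o_P(1)m\}$. Young's inequality and (4) give (8). The other claims follow from $\|Z(C)\|/b\to1$ in probability and $D_k(C,C)=0$. ∎

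### 4.2. Proofs of the main results

**Proof of Theorem 1.** It suffices to show that every subsequence has a further subsequence along which the claim holds. So we may assume that $\|a\|$, $\sigma$, $\tau$ and $n\tau$ converge in $[0,\infty]$.

Suppose first that $n\tau\to0$. Then $b\to\infty$. By Lemma 6, with probability tending to one, $C$ maximizes every $D_k(C,\cdot)$. All $K+1$ statistics are then tied, and the randomization gives coverage $1-\alpha$. From now on, $n\tau\ge c$.

*Step 1: the Lindeberg condition.* We claim that, for every $\eta>0$,
$$\max_j\mathrm E\|\xi_j\|^21\{\|\xi_j\|>\eta\sqrt{N\tau}\}\to0.\tag{10}$$
We have $\|\xi_j\|\le(1+b/\sigma)\|Y_j\|$ and $N\tau\ge cn^{d-1}$. Under (b), $b/\sigma$ is bounded and (A3) suffices. Under (a), we use $\sigma\ge1$ to get
$$b/\sigma\le b/\sqrt\sigma=\tau^{-1/4}\le cn^{1/4}.$$
The expectation in (10) is then at most
$$cn^{1/2}\,\mathrm E\|Y_j\|^21\{\|Y_j\|>c\eta n^{(2d-3)/4}\}=o\big(n^{1/2-(p_d-2)(2d-3)/4}\big)=o(1).$$

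*Step 2: localization.* We speak of the *discrete case* if $n\tau$ is bounded and of the *continuous case* if $n\tau\to\infty$. Fix an integer $M$. In the discrete case let $h=1$ and $I=\{-M,\dots,M\}^{2d}$. In the continuous case let $h=n\tau$ and $I=[-M,M]^{2d}$.

For $x\in I$, let $B(x)$ be the block obtained by shifting the $2d$ endpoints of $C$ by $\lfloor hx_l\rfloor$ and intersecting with $\Lambda$. If $b$ is bounded and $M$ is large, every block has this form. If $b\to\infty$, Lemma 6 shows that all maximizers have this form, except on an event whose limiting probability is small for large $M$. It therefore suffices to prove the theorem with all maxima restricted to the blocks $B(x)$, for each fixed $M$.

*Step 3: the Gaussian limit.* Put
$$f_x=\tau^{-1/2}f_{C,B(x)},\qquad G_k(x)=\xi[V_kf_x],\qquad U=\xi[\phi_C].$$
The set $B(x)\triangle C$ lies in slabs of width $O(n\tau)$. Hence (3) yields
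$$\|f_x\|_\infty\le c\tau^{-1/2},\quad\lambda(f_x^2)\le c,\quad\lambda(|f_x|)\le c\sqrt\tau,\quad\max_Q\lambda(f_x^21_Q)\le c(q/n)^{d-1}.$$
By (10), Lemma 3 applies to every finite sum of linear functionals of $U$ and the $G_k(x)$.

By (A3), the second moment of the part of $Y_j$ beyond the first $m$ basis vectors tends to zero as $m\to\infty$, uniformly in $n$ and $j$. By (2), $U$ and each $G_k(x)$ are therefore tight.

In the continuous case the $G_k$ are also asymptotically equicontinuous. Indeed, $1_{B(x)}-1_{B(x')}$ is a signed sum of $2d$ block indicators. Each block lies in a fixed slab with $\asymp N\tau$ sites and fills a fraction $O(|x-x'|)+o(1)$ of it. Lemma 4 and (10) control these terms. The last two terms of (3) contribute $O_P(1)\{|x-x'|+o(1)\}$.

Along a subsequence, then, $(U,G_0,\dots,G_K)$ converges weakly, in the uniform norm, to a limit $(\bar U,\bar G_0,\dots,\bar G_K)$ with continuous paths. By Lemma 3 the limit is centered Gaussian, and $\bar G_1,\dots,\bar G_K$ are independent copies of $\bar G_0$, independent of $(\bar U,\bar G_0)$. The covariances of $(\bar U,\bar G_0)$ are the limits of those of $(U,G_0)$.

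We show next that $\bar U$ and $\bar G_0$ are independent. The covariances in question have the form $N^{-1}\phi_C^\top\Sigma f_x$, and by Lemma 1 we may replace $\Sigma$ by $\Sigma^L$ with $L$ fixed. The vector $\phi_C^\top\Sigma^L$ has bounded entries.

- If $\tau\to0$, the covariance is $O(\lambda(|f_x|))=O(\sqrt\tau)$.
- Otherwise $f_x$ is bounded. By (A1), apart from $O(n^{d-1})$ sites, $\phi_C^\top\Sigma^L$ is constant on $C$ and constant on $C^c$. Since $f_x$ sums to zero over each of these sets, the covariance is $O(1/n)$.

Thus $\bar U,\bar G_0,\dots,\bar G_K$ are independent.

Denote the components in $\mathbb R$ and in $H$ by one and two primes. Let $\kappa_n(x)=\kappa_C(B(x))$ and $g_n=(1-\kappa_n^2)/\tau$. By (7) and Lemma 5(b), uniformly on $I$,
$$\frac{D_k(C,B(x))}{b^2\tau}=-g_n(x)\frac{\|Z(C)\|^2}{b^2}+2\kappa_n(x)\Big\{G_k'(x)+\frac{\langle U'',G_k''(x)\rangle}\sigma\Big\}+\frac{\|G_k''(x)\|^2}{b^2}+o_P(1).$$
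Here $\|Z(C)\|^2/b^2=\|a\|^2/b^2+2\sqrt\tau\,U'+\|U''\|^2/b^2$. The functions $g_n$ and $\kappa_n$ are bounded and Lipschitz up to an error $o(1)$. We may assume that they converge uniformly to Lipschitz functions $g\ge0$ and $\kappa$, with $g(0)=0$ and $\kappa(0)=1$. The processes above then converge jointly to
$$\Psi_k(x)=-zg(x)+2\kappa(x)\langle v,\bar G_k(x)\rangle+\beta\|\bar G_k''(x)\|^2,$$
where $\beta=\lim b^{-2}$, $v=(1,\bar U''\lim\sigma^{-1})$, and $z\ge0$ is a function of $\bar U$. Given $\bar U$, the processes $\Psi_0,\dots,\Psi_K$ are i.i.d. It remains to show that the ordering of their maxima, including ties, is the limit of the finite-sample ordering.

*Step 4: ties in the discrete case.* Here $z=1$, $\kappa\equiv1$ and $\beta=0$. Along a subsequence, the set $I'=\{x:B(x)\ne C\}$ does not depend on $n$. Outside $I'$ the criterion is exactly zero. On $I'$ we have $g>0$, by (4) and $\Delta(B(x),C)\ge\varepsilon/(2n)$.

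Given $\bar U$, each $\Psi_k(x)$ with $x\in I'$ is a possibly degenerate normal variable with negative mean. So $\max_{I'}\Psi_k$ has no atom in $[0,\infty)$. The ordering of the positive parts of $K+1$ numbers is locally constant wherever none is zero and the positive ones are distinct. Hence the ordering converges in distribution to an exchangeable one, and the randomized rank of $T_n$ is asymptotically uniform.

*Step 5: no ties in the continuous case.* We show that, for almost every value of $\bar U$, the variable $\Phi=\max_I\Psi_0$ has no atoms.

The variable $\Phi$ is almost surely nonnegative. It is a continuous convex function of $\bar G_0$ that vanishes at the zero path. By the log-concavity of Gaussian measures [8], $t\mapsto\Pr(\Phi\le t\mid\bar U)$ is log-concave. It is positive for $t>0$, because the support of a centered Gaussian law on a separable Banach space contains zero. Hence it is continuous on $(0,\infty)$, and only an atom at zero remains to be excluded.

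Along a subsequence, the covariance operators of $\xi_j$ on $C^c$ and on $C$ have weak operator limits $\bar\Gamma_0$ and $\bar\Gamma_1$. We may also fix a face of $C$ that has at least $\varepsilon n/(2d)$ layers of $\Lambda$ beyond it. We claim that
$$\langle(\bar\Gamma_0+\bar\Gamma_1)v,v\rangle>0\quad\text{almost surely.}\tag{11}$$
If $\sigma\to\infty$, the left side equals $\lim(\sigma^2-1)/\sigma^2=1$.

Suppose that $\sigma$ is bounded. By (A3) and (A4), the limit $\Gamma_\infty$ of $\Gamma$ is a nonzero trace class operator. Let $e$ be an eigenvector with positive eigenvalue. If (11) fails, then $v$ is orthogonal to $(\bar\Gamma_0+\bar\Gamma_1)(0,e)$, and this fixes the value of $\langle\bar U'',e\rangle$. Now split $Y[\phi_C]$ into the sums over $C$, over the layers beyond the chosen face, and over the rest. By Lemma 1 these are asymptotically uncorrelated. Applying (A4) to the first two gives $\operatorname{var}\langle\bar U'',e\rangle\ge c\langle\Gamma_\infty e,e\rangle>0$. This proves (11).

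Fix a value of $\bar U$ satisfying (11). Move the chosen face outwards if $\langle\bar\Gamma_0v,v\rangle>0$, and inwards otherwise. Let $x_t$ be the corresponding point of $I$ at distance $t$ from zero, let $F_t=B(x_t)\triangle C$, and put $W_t=\langle v,\bar G_0(x_t)\rangle$. By (3), $\langle v,G_0(x_t)\rangle$ equals $\pm\tau^{-1/2}\langle v,\xi[1_{F_t}]\rangle$ up to a term whose $L^2$-norm is asymptotically $O(t)$. So (2) and (A4) give $\operatorname{var}W_t\asymp t$ as $t\downarrow0$.

For $s<t$, the normalized sums over $F_s$ and $F_t\setminus F_s$ are asymptotically uncorrelated, by Lemma 1 and $n\tau\to\infty$. Therefore
$$|\operatorname{corr}(W_s,W_t)|\le c\big(\sqrt{s/t}+\sqrt t\big).$$
For fixed $m$, the standardized variables $W_t,W_{t^2},\dots,W_{t^m}$ thus become independent as $t\downarrow0$. The event $\Phi=0$ forces $W_t\le ct$ for all small $t$. Its conditional probability is therefore at most $2^{-m}$ for every $m$, and hence zero.

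The limiting maxima are thus exchangeable and almost surely distinct. The rank of $T_n$ is asymptotically uniform on $\{1,\dots,K+1\}$, which proves the theorem. ∎

**Proof of Theorem 2.** Along subsequences on which $b$ is bounded, $r_n$ is bounded below and there is nothing to prove. Let $b\to\infty$. The claim for $\hat C_n$ is part of Lemma 6. By (9), uniformly in $A\in\mathcal C_n$,
$$T_n^2-\|Z(A)\|^2\ge\|Z(C)\|^2-\|Z(A)\|^2=-D_0(C,A)\ge\tfrac\varepsilon2b^2\Delta(A,C)-O_P(b^2\tau).$$

For $k\ge1$, use (8) with $\eta=\varepsilon^2/16$ and distinguish two cases.

- If $\Delta(A,C)\le\varepsilon/2$, then $\kappa_C(A)\ge1/2$. With probability tending to one, $\|Z(A)\|^2\ge b^2/5$ for all such $A$. Also $u\le2\Delta(A,C)+\Delta(A,B)$.
- If $\Delta(A,C)>\varepsilon/2$, then $u\le4\Delta(A,C)/\varepsilon$.

In both cases,
$$T_{n,k}(A)^2-\|Z(A)\|^2\le\tfrac\varepsilon4b^2\Delta(A,C)+O_P(b^2\tau).$$
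If $A\in\mathcal R_n$, then $T_{n,k}(A)\ge T_n$ for some $k\ge1$. Comparing the two displays gives $\Delta(A,C)=O_P(\tau)=O_P(r_n)$, uniformly over $\mathcal R_n$.

Finally, let $nr_n\to0$. Every block other than $C$ is at distance at least $\varepsilon/(2n)$ from $C$. So with probability tending to one, $\mathcal R_n\subseteq\{C\}$ and $C=\hat C_n\in\mathcal R_n$. ∎

**Proof of Corollary 1.** By dominated convergence, $x\mapsto1\{x\le\cdot\}$ extends continuously to the compact set $[-\infty,\infty]^s$. The $Y_j$ therefore lie in a fixed compact set, which gives (A3) and condition (a). Assumptions (A1) and (A2) are inherited from the observations. After decreasing $\varepsilon$ if necessary, (A4) follows from $\rho(1)<1$ and the lower bound on the integral. ∎

**Proof of Theorem 3.** For $m\ge2$, let $n_m=2^{m^2}$ and $\gamma_m=n_m^{(2d-3)/4}$. Take independent variables $\chi_{m,j}$ with
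$$\Pr(\chi_{m,j}=2^i)=2^{-i}n_m^{1-d},\qquad i=1,\dots,m,$$
and $\chi_{m,j}=0$ otherwise. Then $\mathrm E\chi_{m,j}=mn_m^{1-d}$. With the standard basis $(e_m)$, define
$$Y_j=\sum_{m\ge2}\gamma_m(\chi_{m,j}-\mathrm E\chi_{m,j})e_m.$$
We have $\mathrm E(\gamma_m\chi_{m,j})^p\le2^{mp}n_m^{p(2d-3)/4-(d-1)}$. The exponent of $n_m$ is negative for $p<p_d$, so the series converges in $L^p$ for $1\le p<p_d$.

Let $n=n_m$, and drop the index $m$ from $\gamma$ and $\chi$. Put
$$C=(n/4,3n/4]^d,\qquad\delta=\gamma mn^{1-d}e_m.$$
Then (A1)–(A4) hold with some $\varepsilon=\varepsilon(d)$, and $b\asymp N^{-1/2}\gamma mn=mn^{1/4}$. The idea is that the change equals the mean of rare jumps. Near the boundary of $C$, most of this mean is missing from the data, and the bootstrap does not reproduce the deficit.

*Step 1: reduction to one coordinate.* For $B\ne C$, write $\Delta=\Delta(B,C)\ge\varepsilon/(2n)$. Lemma 5(b) with $t=1/n$ and with $t=1$ gives $\|R_k(C,B)\|=O_P(1)\min(\sqrt n\Delta,1)$. The part of $Z(C)$ orthogonal to $e_m$ is $O_P(1)$, and $\sqrt n=o(b^2)$. Hence, uniformly in $B$,
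$$D_k(C,B)=\{\kappa_C(B)z+y_k(B)\}^2-z^2+o_P(b^2\Delta),\tag{12}$$
where $z=\langle Z(C),e_m\rangle=b+O_P(1)$ and $y_k(B)=\gamma\chi[\Pi_C(V_kf_{C,B})]$.

For $F\in\{C,C^c\}$ we have $\gamma\chi[V_k1_F]=O_P(1)+\sqrt N\|\delta\|\lambda(V_k1_F)$. This is $O_P(b)$ for $k=0$ and $o_P(b)$ for $k\ge1$. By (3), (5) and Lemma 5(a), it follows that
$$y_k(B)=\gamma\chi[V_k(1_B-1_C)]+o_P(b\Delta),\qquad k\ge1.\tag{13}$$

*Step 2: the data prefer a wrong block.* Let $F$ be an outermost layer of $C$ and $B=C\setminus F$. The probability that some $\chi_j$ in $F$ exceeds $2^i$ is at most $2^{-i}$, and the values not exceeding $2^i$ have total mean at most $i$. So $\sum_F\chi_j=O_P(1)$.

On $C$ we have $\langle X_j,e_m\rangle=\gamma\chi_j$, while $\langle\bar X,e_m\rangle=\|\delta\|(2^{-d}+o_P(1))$. Therefore
$$\langle Z(B)-Z(C),e_m\rangle=N^{-1/2}\sum_{j\in F}\langle\bar X-X_j,e_m\rangle=N^{-1/2}\gamma m\,\{2^{1-2d}+o_P(1)\}.$$
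This is positive and of order $b/n$, and $\Delta\asymp1/n$. By (12), $\Pr(T_n>\|Z(C)\|)\to1$.

*Step 3: the bootstrap samples prefer $C$.* Let $S_i$ be the union of the $2^i$-slabs, with $S_{-1}=\emptyset$, and let $\Lambda_i=S_i\setminus S_{i-1}$ for $i\ge0$. Then $\#\Lambda_i\le4d2^in^{d-1}$. Each $\Lambda_i$ is a disjoint union of a bounded number of blocks, each contained in a $2^i$-slab.

Put $\bar V(j)=\max_{1\le k\le K}|V_k(j)|$. For $\theta>0$, consider the event
$$\mathcal E=\{\bar V(j)\chi_j\le\theta m2^i\text{ for all }i\text{ and all }j\in\Lambda_i\}.$$
We claim that on $\mathcal E$, uniformly in $k\ge1$, in $i$ and in blocks $F\subseteq\Lambda_i$,
$$\Big|\sum_{j\in F}V_k(j)\chi_j\Big|\le\{\theta+o_P(1)\}m2^i.\tag{14}$$

Call $j\in\Lambda_i$ *large* if $\chi_j>m^{3/4}2^i$. This is possible only for $i\le m$, and the expected number of large sites in $\Lambda_i$ is at most $8dm^{-3/4}$. By independence, the probability that some $\Lambda_i$ has two large sites is $O(m^{-1/2})$. Outside that event, large sites contribute at most $\theta m2^i$ to (14) on $\mathcal E$.

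Let $\chi_j'$ be $\chi_j$ with large values replaced by zero. Its mean is constant on $\Lambda_i$ and at most $mn^{1-d}$. By Lemma 2(b), the means contribute $o_P(1)m2^i$. Let $M_i$ be the maximum of $|\sum_FV_k(j)(\chi_j'-\mathrm E\chi_j')|$ over blocks $F\subseteq\Lambda_i$. Wichura's $L^2$ maximal inequality [21], applied conditionally on $V_k$, gives
$$\mathrm EM_i^2\le c\sum_{j\in\Lambda_i}\mathrm E\chi_j'^2\le c2^i\min(m^{3/4}2^i,2^m).$$
Thus $\sum_i\mathrm EM_i^2/(m2^i)^2\le cm^{-1/4}\to0$, and (14) follows.

The set $B\triangle C$ lies in some $S_i$ with $2^i\le cn\Delta$. Summing (14) over the sets $\Lambda_0,\dots,\Lambda_i$ and using (13), we obtain $|y_k(B)|\le\{c\theta+o_P(1)\}b\Delta$ on $\mathcal E$, where $c$ depends only on $d$. Choose $\theta=\varepsilon/(4c)$. By (4) and (12), $D_k(C,B)<0$ for all $B\ne C$ and all $k\ge1$, on $\mathcal E$ apart from an event of vanishing probability. Then $T_{n,k}(C)=\|Z(C)\|$ for all $k\ge1$. Together with Step 2, this gives
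$$\Pr(C\notin\mathcal R_n)\ge\Pr(\mathcal E)-o(1).$$

*Step 4: the probability of $\mathcal E$.* Given the multipliers, the conditions defining $\mathcal E$ are independent, and each fails with probability at most $n^{1-d}\le1/2$. The unconditional failure probabilities sum to at most
$$4dn^{d-1}\,\mathrm E\sum_{i\ge0}2^i1\Big\{2^i<\frac{\bar V\chi}{\theta m}\Big\}\le\frac{8dn^{d-1}\,\mathrm E\bar V\,\mathrm E\chi}{\theta m}=\frac{8d\,\mathrm E\bar V}\theta.$$
Now use $1-x\ge e^{-2x}$ on $[0,1/2]$, Jensen's inequality and $\mathrm E\bar V\le\sqrt{2\log2K}$. This yields
$$\Pr(\mathcal E)\ge\exp\big(-16d\,\theta^{-1}\sqrt{2\log2K}\big).\qquad∎$$

**Proof of Proposition 1.** First take the noiseless data $X=1_C$, for which $T_n=Z(C)>0$. By (6), the CUSUM of $X^{A,k}$ at $C$ equals
$$Z(C)+n^{-1/2}\sum_j\{V_k(j)-1\}f_{A,C}(j)^2.$$
All but a fraction $h/\#A$ of the weight $f_{A,C}^2$ lies on $A\setminus C$. Since $h=o(q)$, the corresponding weighted average of $V_k$ is $V_k(3n/4)+o_P(1)$. The events that these averages exceed one are independent over $k$, and their probabilities tend to $\pi_0$. On the $k$th event, $T_{n,k}(A)>T_n$.

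For fixed $n$, the statistics are continuous and positively homogeneous in the data. The strict inequalities therefore persist for $X=\delta1_C+Y$, except with probability at most $1/n$, once $\delta$ is large enough. ∎
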